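# An Efficient Approximation Scheme for Multiview SUMCOR Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum-of-correlations (SUMCOR) criterion is the most direct extension of canonical correlation analysis (CCA) to many views. It selects $K$ orthonormal variates in each view so that the total squared distance between the views is smallest. The problem is NP-hard already for $K=1$. Existing guarantees for it concern stationary points, low-noise instances, or a complementary maximization problem, and they do not control the relative error of the matching cost in general. We determine the approximability of this cost for every fixed $K$. We give a randomized algorithm that finds a solution within a factor $1+\epsilon$ of the global optimum in time $2^{O(K^2/\epsilon^2)}$ times a fixed polynomial in the input size. The number of views and their dimensions are arbitrary, and no eigengap or data model is assumed. The algorithm branches on a second-moment relaxation of a common latent representation, and a determinant bounds the size of the search tree independently of the dimension. Under the gap exponential time hypothesis, the dependence $2^{\Theta(1/\epsilon^2)}$ is optimal for every fixed $K$, and an exponential dependence on $K$ is necessary.

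## 1 Introduction

Canonical correlation analysis (CCA) [1] looks for linear features on which two descriptions of the same entities agree. Many data sets offer more than two descriptions, or *views*: a document may be available in many languages, and a stimulus may be recorded in many subjects. Among the classical multiview criteria [2, 3], SUMCOR stays closest to the two-view problem, since it adds up the two-view matching costs over all pairs.

The computational picture changes with this extension. Two-view CCA is an eigenvalue problem. SUMCOR generically has exponentially many stationary points [4], and it is NP-hard even for one component [5]. A common response is to use the MAX-VAR criterion, which is again an eigenvalue problem [3, 6, 7] but has a different objective. How closely the SUMCOR optimum itself can be approached in polynomial time has, to our knowledge, remained open.

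Earlier guarantees are of four kinds. Iterative methods reach stationary points [4, 8]. Semidefinite relaxations are exact when the data are close enough to a noiseless model [9, 10]. Algorithms for a bounded number of quadratic constraints apply when the numbers of views and components are both fixed [11]. Finally, the complementary *maximization* problem has constant-factor approximations, with ratio $2/\pi$ for one component [5, 12] and related ratios for Procrustes alignment [13, 14]. For the underlying positive semidefinite quadratic program, improving on $2/\pi$ is NP-hard [15]. These ratios do not bound the relative error of the matching cost, because they allow a constant cost even when the optimum is nearly zero.

**Contributions.** We show that the SUMCOR matching cost has an efficient polynomial-time approximation scheme for every fixed number $K$ of components. The running time is $2^{O(K^2/\epsilon^2)}N^{O(1)}$, where $N$ is the input length. The proof has two parts. First, a search tree of dimension-free size finds a near-optimal point of a moment relaxation whose covariance is small in spectral norm. Second, Gaussian rounding of such a point loses only a small *relative* amount, however small the optimum is. We also prove a conditional lower bound that matches the dependence on $\epsilon$ up to the constant in the exponent.

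**Notation.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. We put $|X|=(X^TX)^{1/2}$, so that $\|X\|_*=\operatorname{Tr}|X|$. Eigenvalues $\lambda_k$ and singular values $\sigma_k$ are in decreasing order. The symbol $\operatorname{avg}$ denotes a uniform average, and $\|Z\|_{L^2}=(\mathbb EZ^2)^{1/2}$.

## 2 Background

Let $X_i\in\mathbb Q^{L\times M_i}$, $i=1,\dots,m$, be views of $L$ entities, each of rank at least $K$. Let $P_i$ be the orthogonal projector onto the range of $X_i$. The admissible variates $Y_i=X_iQ_i$ form the set
$$\mathcal Y_i=\{Y\in\mathbb R^{L\times K}: P_iY=Y,\ Y^TY=I\}.$$
With $\bar Y=\operatorname{avg}_iY_i$, the SUMCOR problem is
$$\mathrm{OPT}=\min_{Y_i\in\mathcal Y_i}J(Y),\qquad J(Y)=\frac1{m^2}\sum_{i<j}\|Y_i-Y_j\|_F^2=K-\|\bar Y\|_F^2. \tag{1}$$

MAX-VAR fits every view to one latent matrix $G$ and imposes orthonormality on $G$ alone; see [6], and [7] for this least-squares form. Its solution is a matrix $U_M$ of $K$ leading eigenvectors of $M=\operatorname{avg}_iP_i$, and its value is
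$$\mu=K-\sum_{k\le K}\lambda_k(M).$$

A latent matrix also gives an exact description of (1). For any $G\in\mathbb R^{L\times K}$, the maximum of $\langle Y,G\rangle$ over $\mathcal Y_i$ equals $\|P_iG\|_*$. A maximizer $Y_i(G)$, called a Procrustes projection, is obtained from a singular value decomposition [16]. Define
$$\Phi(G)=\operatorname{avg}_i\min_{Y_i\in\mathcal Y_i}\|Y_i-G\|_F^2=K+\|G\|_F^2-2\operatorname{avg}_i\|P_iG\|_*. \tag{2}$$
Since $\operatorname{avg}_i\|Y_i-G\|_F^2=J(Y)+\|G-\bar Y\|_F^2$, we have
$$J(Y(G))\le\Phi(G),\qquad \min_G\Phi(G)=\mathrm{OPT}. \tag{3}$$
The minimum is attained at the mean $G^\star$ of an optimal solution, and $\|G^\star\|_2\le1$. Two difficulties stand in the way of minimizing $\Phi$.

1) **High-Dimensional Views:** A mean is well approximated by the mean of a few sampled points [17]. If the views had bounded dimension, one could therefore enumerate the optimal variates of a few views. In general, a net of even one set $\mathcal Y_i$ has size exponential in the rank of $X_i$.

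2) **Relative Error:** Strongly correlated views make OPT tiny. Rounding errors must then be charged to the residual of the relaxed solution. Moreover, the matrix square root in (2) is not smooth when a view is nearly orthogonal to some direction of $G$.

## 3 Proposed Algorithm

### 3.1 Moment Relaxation and Branching

We replace $\operatorname{vec}(G)$ by a random vector with mean $x$ and second moment $W$. Its covariance is $\Sigma=W-xx^T$. Put $P_0=I$ and define
$$C_i(W)=\mathbb E[G^TP_iG],\qquad i=0,\dots,m.$$
These $K\times K$ matrices are linear functions of $W$. The relaxed cost is
$$F(W)=K+\operatorname{Tr}C_0(W)-2\operatorname{avg}_{i\ge1}\operatorname{Tr}\big(C_i(W)^{1/2}\big).$$
It is convex, and it equals $\Phi(G)$ when $G$ is deterministic. For a threshold $\tau>0$, consider the compact convex set
$$\mathcal C_\tau=\{(x,W): W\succeq xx^T,\ C_0(W)\preceq4I,\ F(W)\le\tau\}.$$

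We seek a point of $\mathcal C_\tau$ with small $\|\Sigma\|_2$. Fix a resolution $h>0$ and define the *volume* of a point by
$$V(x,W)=\det(I+\Sigma/h^2).$$
The function $\log V$ is concave, because $W-xx^T$ is matrix concave and $\log\det$ is concave and increasing. Since $\operatorname{Tr}\Sigma\le\operatorname{Tr}W\le4K$,
$$1\le V\le\exp(4K/h^2)\quad\text{on }\mathcal C_\tau. \tag{4}$$

The procedure Search($\tau$) maintains a list of convex *cells*, initially $\{\mathcal C_\tau\}$. While the list is nonempty, it removes a cell $\mathcal C$ and does the following.

1. It either discards $\mathcal C$, or *keeps* it and finds $(x,W)\in\mathcal C$ with $V(x,W)\ge\frac12\max_{\mathcal C}V$. Discarding is allowed only if $\mathcal C$ contains no Euclidean ball of radius $\varrho$, a numerical tolerance specified below.
2. If the point found satisfies $\Sigma\preceq2^{16}h^2I$, the procedure returns it and stops.
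3. Otherwise it picks $z$ with $\|z\|_2\le1$ and $z^T\Sigma z\ge2^{15}h^2$. For each integer $|j|\le\sqrt K/h+1$, it adds the child
$$\mathcal C^{(j)}=\{(x',W')\in\mathcal C:\ z^TW'z-2jh\,z^Tx'+j^2h^2\le h^2\}. \tag{5}$$

The linear constraint in (5) says that $z^T\operatorname{vec}(G)$ is within $h$ of $jh$ in root mean square. Step 1 deliberately selects a point of nearly *largest* volume. This choice forces the children to have small total volume.

> **Algorithm 1.** Input: $X_1,\dots,X_m$, $K$, and $\epsilon\in(0,1]$.
>
> 1. Compute $\mu$ and record the solution $Y(U_M)$. If $\mu=0$, output it.
> 2. Set $t=1/\lceil5/\epsilon\rceil$. Let $h$ be the largest power of $1/2$ not exceeding $2^{-22}t/\sqrt K$. Set $\varrho=(t\mu h/(LK))^{c}$ for a sufficiently large absolute constant $c$.
> 3. For $\ell=1,\dots,1/t+1$, run Search($\tau$) with $\tau=(1+\ell t)\mu$. If it returns $(x,W)$, draw $15/t$ independent matrices $G$ with $\operatorname{vec}(G)\sim\mathcal N(x,\Sigma)$, and record each $Y(G)$.
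> 4. Output the recorded solution of smallest cost.

### 3.2 Computational Complexity

Processing a cell requires one convex program in $O(L^2K^2)$ variables and one approximate eigenvector. Each rounding requires $m$ Procrustes projections. All of these are polynomial-time operations, so the running time is governed by the number of cells. Finite precision is treated in Appendix D.

## 4 Approximation Properties

We first show that the thresholds in Algorithm 1 cover the right range.

**Proposition 1.** $\mu\le\mathrm{OPT}\le J(Y(U_M))\le2\mu$.

Thus MAX-VAR followed by Procrustes projections is a 2-approximation. Section 5 shows that this factor is tight. The next two lemmas take us below it.

**Lemma 1.** *(a) Search($\tau$) keeps at most $2\exp(4K/h^2)$ cells, and its tree has depth $O(K/h^2)$. (b) If $\tau\ge\mathrm{OPT}+t\mu/2$, it returns a point.*

The bound in (a) involves neither $L$ nor $m$. The returned covariance may still have large trace, so the relaxed solution need not be close to any single matrix $G$. It can be rounded nonetheless.

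**Lemma 2.** *Let $0<t\le1$, and let $(x,W)\in\mathcal C_\tau$ satisfy $\Sigma\preceq\sigma^2I$ with $\sigma\le2^{-14}t/\sqrt K$. If $\operatorname{vec}(G)\sim\mathcal N(x,\Sigma)$, then*
$$\Pr\{J(Y(G))\le(1+t)\tau\}\ge t/3 .$$

Combining these statements gives the main result.

**Theorem 1.** *For every instance of (1) with input length $N$ and every $\epsilon\in(0,1]$, Algorithm 1 runs in time $2^{O(K^2/\epsilon^2)}N^{O(1)}$. With probability at least $0.99$, it outputs a feasible $Y$ with*
$$J(Y)\le(1+\epsilon)\,\mathrm{OPT}.$$

The guarantee can also be read in terms of the average correlation
$$\rho=\frac1{Km(m-1)}\sum_{i\ne j}\langle Y_i,Y_j\rangle .$$
Since $J=K(1-1/m)(1-\rho)$, the output satisfies $\rho\ge\rho^\star-\epsilon(1-\rho^\star)$, where $\rho^\star$ is the optimal value. Hence the maximization form also has an approximation scheme whenever $K$ is fixed and $\rho^\star$ is bounded away from zero.

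We next ask whether the exponential factor is needed. The randomized gap exponential time hypothesis (Gap-ETH) [18, 19] concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It states that no randomized $2^{o(n)}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses.

**Theorem 2.** *Assume Gap-ETH.*

*(a) For every fixed $K\ge1$, Problem (1) has no $(1+\epsilon)$-approximation scheme running in time $2^{o(1/\epsilon^2)}N^{O(1)}$.*

*(b) For some constant $\epsilon_0>0$, it has no $(1+\epsilon_0)$-approximation running in time $2^{o(K)}N^{O(1)}$.*

*Assuming only $\mathrm P\ne\mathrm{NP}$, there is no deterministic fully polynomial-time approximation scheme for any fixed $K$.*

For fixed $K$, the price of accuracy $1+\epsilon$ is therefore $2^{\Theta(1/\epsilon^2)}$ under Gap-ETH. All proofs are in the appendices.

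**Remark 1.** Disjunctions along eigenvectors of $W-xx^T$ were used for nonconvex quadratic programming by Saxena, Bonami and Lee [20]. Paying for reduced correlation with an entropy-like potential underlies global correlation rounding [21]. A log-determinant of the same form as $\log V$ appears in Eldan's measure decomposition theorem [22]. Barak, Kothari and Steurer [23] obtain the stronger conclusion of approximate rank one in Frobenius norm, in time exponential in roughly the square root of the dimension. The points added here are the dimension-free bound on a search that uses only second moments, and the relative-error rounding of Lemma 2.

## 5 Two Worked Examples

Both examples have $K=1$.

**MAX-VAR can lose a factor of two.** Let $m\ge4$ be even and $\sin^2\alpha=1/(m-1)$. Let view $i$ be spanned by $v_i=(0,\cos\alpha,(-1)^i\sin\alpha)$ and, if $i\ge2$, also by $e_1$. Then $M=\operatorname{diag}(1-1/m,\cos^2\alpha,\sin^2\alpha)$. MAX-VAR selects $e_1$, and the resulting cost is $2(m-1)/m^2$. Choosing $Y_i=v_i$ costs $1/(m-1)$. The ratio tends to 2.

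**The relaxation needs branching.** Take three lines in the plane at mutual angles of $60^\circ$. The largest value of $\|\bar Y\|_F$ is $2/3$, so $\mathrm{OPT}=5/9$. The point $x=0$, $W=I/4$ has $F(W)=1/2$.

## 6 Conclusion and Future Work

For any fixed number of components, the SUMCOR matching cost can be approximated to any fixed relative accuracy in polynomial time. Under Gap-ETH, our dependence on the accuracy is optimal. Two questions remain. At constant accuracy, the exponent lies between $K$ and $K^2$, and we have not closed this gap. Also, our constants are far too large for direct use, and we have not tested whether volume-guided branching is effective in practice.

## Appendix A: Proof of Proposition 1

Let $Y$ be feasible. Choose $U\in\mathbb R^{L\times K}$ with orthonormal columns whose range contains that of $\bar Y$. By convexity and $Y_iY_i^T\preceq P_i$,
$$\|\bar Y\|_F^2=\|U^T\bar Y\|_F^2\le\operatorname{avg}_i\|U^TY_i\|_F^2\le\operatorname{Tr}(U^TMU)\le K-\mu .$$
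Hence $\mathrm{OPT}\ge\mu$. The singular values of $P_iU_M$ are at most one, so $\|P_iU_M\|_*\ge\|P_iU_M\|_F^2$. By (2), $\Phi(U_M)\le2K-2\operatorname{Tr}(U_M^TMU_M)=2\mu$. Now apply (3). ∎

## Appendix B: Proof of Lemma 1

**(a)** Consider a cell that is split, with selected point $(x,W)$ and covariance $\Sigma$. Let $(x',W')$, with covariance $\Sigma'$, be the point selected in a kept child $\mathcal C^{(j)}$. Put $\Lambda=h^2I+\Sigma$ and
$$R=\Lambda^{-1/2}(h^2I+\Sigma')\Lambda^{-1/2},\qquad e=\Lambda^{-1/2}(x'-x),\qquad u=\frac{\Lambda^{1/2}z}{\sqrt{z^T\Lambda z}},\qquad \beta=\frac{2h^2}{z^T\Lambda z}.$$
Then $u$ is a unit vector, $\beta\le2^{-14}$, and $\det R=V(x',W')/V(x,W)$.

Constraint (5) reads $z^T\Sigma'z+(z^Tx'-jh)^2\le h^2$. With $s_j=\max\{|j-z^Tx/h|-1,0\}$, it implies
$$u^TRu\le\beta,\qquad (u^Te)^2\ge\beta s_j^2/2. \tag{6}$$

The midpoint of the two points lies in the parent cell. Its covariance is $\frac12(\Sigma+\Sigma')+\frac14(x'-x)(x'-x)^T$, and its volume is at most $2V(x,W)$. Therefore
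$$2\ge\det\Big(\frac{I+R}2+\frac{ee^T}4\Big)=\det\Big(\frac{I+R}2\Big)\Big(1+\frac12e^T(I+R)^{-1}e\Big). \tag{7}$$

The function $(1+\lambda)^2/(4\lambda)$ is at least one and decreases on $(0,1]$. By (6), $R$ has an eigenvalue at most $\beta$, so
$$\det\Big(\frac{I+R}2\Big)^2\ge\frac{(1+\beta)^2}{4\beta}\det R .$$
By Cauchy–Schwarz and (6), $e^T(I+R)^{-1}e\ge(u^Te)^2/(1+\beta)$. Squaring (7) now gives
$$\det R\le16\beta\,(1+\beta s_j^2/4)^{-2}.$$

The sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral. Hence
$$\sum_{j\in\mathbb Z}16\beta(1+\beta s_j^2/4)^{-2}\le16\beta\Big(3+\frac\pi{\sqrt\beta}\Big)<\frac12 .$$
Thus the total volume of the selected points at least halves from each level of the tree to the next. Both claims in (a) follow from (4).

**(b)** Let $g=\operatorname{vec}(G^\star)$, so that $\|g\|_2\le\sqrt K$. Follow the branch that always takes the integer $j$ nearest to $z^Tg/h$. At the point $(g,gg^T)$:

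- each constraint (5) on this branch has slack at least $3h^2/4$;
- the constraint $C_0\preceq4I$ has slack at least 3;
- the constraint $F\le\tau$ has slack at least $t\mu/2$.

Replacing $gg^T$ by $gg^T+\nu I$ creates slack $\nu$ in $W\succeq xx^T$ as well. Near this point, $F$ is $\frac12$-Hölder on the positive semidefinite cone and the other constraint functions are Lipschitz, with constants polynomial in $L$ and $K$. Take $\nu$ to be a sufficiently large fixed power of $t\mu h/(LK)$, and $\varrho$ a sufficiently larger fixed power. Then every cell on the branch contains the ball of radius $\varrho$ about $(g,gg^T+\nu I)$, so none is discarded. If the search returned no point, this branch would be infinite, contradicting (a). ∎

## Appendix C: Proof of Lemma 2

Write $C_i=C_i(W)$, $F=F(W)$ and $J=J(Y(G))$. For $i=0,\dots,m$, put
$$B_i=|P_iG|,\qquad D_i=C_i^{1/2},\qquad \zeta_i=\|B_i-D_i\|_2 .$$
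Operator monotonicity of the square root gives $B_i\preceq B_0$ and $D_i\preceq D_0\preceq2I$. For $i\ge1$, define
$$\Delta_i=\operatorname{Tr}(B_0-B_i)\ge0,\qquad \delta_i=\operatorname{Tr}(D_0-D_i)\ge0,$$
and let $\Delta$ and $\delta$ be their averages over $i$. With $\phi=\|I-D_0\|_F^2$, we have
$$F=\phi+2\delta. \tag{8}$$
Let $r$ be the number of eigenvalues of $D_0$ below $1/2$. Then $r\le4\phi$. Finally, put $\eta=16\sigma\sqrt K\le t/1024$.

**Step 1: Concentration.** We claim that
$$\|\zeta_i\|_{L^2}\le\eta,\qquad i=0,\dots,m. \tag{9}$$
The Araki–Yamagami inequality [24] states that $\||X|-|X'|\|_F\le\sqrt2\|X-X'\|_F$. So for a unit vector $v$, the quantity $v^TB_iv$ is a $\sqrt2\sigma$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and a $\frac14$-net of the sphere of size at most $9^K$ give
$$\Pr\{\|B_i-\mathbb EB_i\|_2^2>s\}\le2\cdot9^K\exp\big(-s/(16\sigma^2)\big).$$
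Integrating, $\mathbb E\|B_i-\mathbb EB_i\|_2^2\le16\sigma^2(1+\ln(2\cdot9^K))\le\eta^2/4$. Consequently
$$0\preceq C_i-(\mathbb EB_i)^2=\mathbb E(B_i-\mathbb EB_i)^2\preceq(\eta^2/4)I .$$
Operator monotonicity yields $\mathbb EB_i\preceq D_i\preceq\mathbb EB_i+(\eta/2)I$, and (9) follows. In particular, the event $\mathcal E=\{\zeta_0\le1/4\}$ has probability at least $1-16\eta^2$.

**Step 2: The cost in terms of $\Delta$.** Let $y_k=\sigma_k(\bar Y)\in[0,1]$, $g_k=\sigma_k(G)$ and $d_k=\lambda_k(D_0)$. By Weyl's inequality, $|g_k-d_k|\le\zeta_0$. The Procrustes projections satisfy $\langle\bar Y,G\rangle=\|G\|_*-\Delta$. Von Neumann's trace inequality therefore gives
$$\sum_kg_k(1-y_k)\le\Delta .$$
Sum the inequality $1-y_k^2\le(1-d_k)^2+2d_k(1-y_k)$ over $k$, and use $\sum_k(1-y_k)\le J$. This gives $J\le\phi+2\Delta+2\zeta_0J$. Hence
$$J\le(1+4\zeta_0)(\phi+2\Delta)\quad\text{on }\mathcal E. \tag{10}$$

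**Step 3: A constant-factor bound on $\Delta_i$.** Let $S_i=B_0^2-B_i^2=G^T(I-P_i)G$. We have $\Delta_i=\sum_k(g_k-\sigma_k(P_iG))$, and all terms are nonnegative. A term with $g_k\ge1/4$ is at most $4(g_k^2-\sigma_k(P_iG)^2)$. On $\mathcal E$ there are at most $r$ other terms, each at most $1/4$. Thus
$$\Delta_i\le4\operatorname{Tr}S_i+\phi\quad\text{on }\mathcal E .$$

The variable $\operatorname{Tr}S_i$ is a sum of squares of Gaussian variables. Every Gaussian $Z$, centered or not, has $\|Z^2\|_{L^2}\le\sqrt3\,\mathbb EZ^2$. By Minkowski's inequality,
$$\|\operatorname{Tr}S_i\|_{L^2}\le\sqrt3\,\mathbb E\operatorname{Tr}S_i=\sqrt3\operatorname{Tr}[(D_0-D_i)(D_0+D_i)]\le4\sqrt3\,\delta_i .$$
Using (8), we obtain
$$\operatorname{avg}_i\|\mathbf 1_{\mathcal E}\Delta_i\|_{L^2}\le28\delta+\phi\le14F. \tag{11}$$

**Step 4: A sharp bound on $\Delta_i$.** Fix $i\ge1$ and put $T=D_0+D_i$. Let $H$ be obtained by applying $\lambda\mapsto1/\max\{\lambda,1/2\}$ to $T$, and let $\Gamma=I-TH$. These matrices are deterministic and satisfy $0\preceq H\preceq2I$ and $0\preceq\Gamma\preceq I$. Since $T\succeq D_0$, the rank of $\Gamma$ is at most $r$.

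The commutator of $B_0$ and $B_i$ is skew-symmetric and $H$ is symmetric. Hence $\operatorname{Tr}[(B_0-B_i)(B_0+B_i)H]=\operatorname{Tr}(S_iH)$. Inserting $I=TH+\Gamma$ into the definition of $\Delta_i$ gives
$$\Delta_i=\operatorname{Tr}(S_iH)+\operatorname{Tr}[(B_0-B_i)\Gamma]+\operatorname{Tr}[(B_0-B_i)(T-B_0-B_i)H]. \tag{12}$$
Define
$$Z_i=\operatorname{Tr}(S_iH)+\operatorname{Tr}[(D_0-D_i)\Gamma]\ge0 .$$
We have $\mathbb ES_i=D_0^2-D_i^2$. Identity (12) with $D_0,D_i$ in place of $B_0,B_i$ therefore shows that $\mathbb EZ_i=\delta_i$.

Since $B_0-B_i\succeq0$, the last term of (12) is at most $2(\zeta_0+\zeta_i)\Delta_i$. The middle term exceeds its counterpart in $Z_i$ by at most $(\zeta_0+\zeta_i)r$. So
$$\Delta_i\le Z_i+(\zeta_0+\zeta_i)(r+2\Delta_i).$$
Multiply by $\mathbf 1_{\mathcal E}$, take expectations, and average over $i$. Cauchy–Schwarz, (9) and (11) give
$$\mathbb E[\mathbf 1_{\mathcal E}\Delta]\le\delta+2\eta(4F+28F)=\delta+64\eta F. \tag{13}$$

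**Step 5: Conclusion.** By (8)–(11) and (13),
$$\mathbb E[\mathbf 1_{\mathcal E}J]\le F+128\eta F+4\eta(\phi+28F)\le(1+244\eta)F\le(1+t/4)\tau .$$
Markov's inequality then yields
$$\Pr\{J\le(1+t)\tau\}\ge1-16\eta^2-\frac{1+t/4}{1+t}\ge\frac{3t}8-16\eta^2\ge\frac t3 .\qquad∎$$

## Appendix D: Proof of Theorem 1

**Correctness.** If $\mu=0$, Proposition 1 shows that $Y(U_M)$ is optimal. Otherwise $\mu\le\mathrm{OPT}\le2\mu$, so one of the thresholds satisfies
$$\mathrm{OPT}+t\mu/2\le\tau\le\mathrm{OPT}+5t\mu/2 .$$
This remains true if the thresholds are rounded by up to $t\mu/2$. For this $\tau$, Lemma 1(b) provides a point to which Lemma 2 applies with $\sigma=2^8h$. With probability at least $1-e^{-5}>0.99$, one of the $15/t$ samples has cost at most
$$(1+t)(1+5t/2)\,\mathrm{OPT}\le(1+4t)\,\mathrm{OPT}.$$
Since $5t\le\epsilon$, a margin of $t\mu$ is left for numerical error.

**Running time.** By Lemma 1(a), each search keeps $2^{O(K^2/\epsilon^2)}$ cells. Each kept cell has $O(K/\epsilon)$ children, and there are $O(1/\epsilon)$ searches. It remains to check the bit complexity.

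The matrix $I-M$ is rational and positive semidefinite, with polynomial bit length. Hence $\mu=0$ can be tested exactly, and otherwise $\mu\ge2^{-N^{O(1)}}$. Thus $\log(1/\varrho)$ is polynomially bounded. Each $z$ can be taken to be a leading eigenvector, slightly shrunk and rounded to $O(\log(2LK))$ bits per entry. Every cell therefore has a description of size polynomial in $N$ and $1/\epsilon$. It also has a polynomial-time weak separation oracle. For the constraint on $F$, use the tangent plane at $W+\nu I$ with $\nu$ exponentially small.

For such a set, the ellipsoid method [25, Chapters 3–4] either certifies that it contains no ball of radius $\varrho$ or finds an inner ball of polynomial bit length. In the second case, it finds a rational point of the set that maximizes the concave function $\log V$ to within $\ln2$. Both tasks take polynomial time, and together they implement Step 1 of the search.

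Finally, Appendix C uses the Procrustes projections only through feasibility and the value of $\langle Y_i,G\rangle$. An additive error $\nu$ in that value increases the bound (10) by $O(\nu)$. Polynomially many bits thus suffice for sampling, projecting and comparing costs. An exactly feasible output can be represented as $\tilde Y_i(\tilde Y_i^T\tilde Y_i)^{-1/2}$, where $\tilde Y_i$ is rational with columns in the range of $X_i$. ∎

## Appendix E: Proof of Theorem 2

We use the following standard gap problem. Given a loopless multigraph with $n$ vertices, edge set $E$ and maximum degree at most $d$, and given a number $q$, decide whether the maximum cut is at least $q$ or at most $q-\gamma n$. For suitable constants $d$ and $\gamma\in(0,1)$, this problem is NP-hard and, under Gap-ETH, has no $2^{o(n)}$-time algorithm. Both facts follow from the linear-size gap-preserving reductions from MAX-3SAT to bounded-degree MAX-CUT [26], the first by way of the PCP theorem [27]. We may assume $\gamma n\le q\le|E|$.

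**(a)** First let $K=1$. Orient the edges, and let $b_v$ be the signed incidence vector of vertex $v$. Pad it with $d-\deg(v)$ ones in private coordinates, so that $\|b_v\|_2^2=d$. Take $2n$ views: the $n$ lines spanned by the $b_v$, and $n$ copies of the whole space.

The variates in the lines are $\pm b_v/\sqrt d$. If their signs define a cut of size $k$, their average has norm
$$s(k)=\sqrt{\frac{4k+nd-2|E|}{n^2d}}\le\sqrt{2/n}.$$
The other $n$ variates are best aligned with this average. Thus $\mathrm{OPT}=1-\frac14(1+s(k^\star))^2$, where $k^\star$ is the maximum cut. The optimal values in the two cases differ by at least
$$\frac{s(q)-s(q-\gamma n)}2\ge\frac12\cdot\frac{4\gamma/(nd)}{2\sqrt{2/n}}=\frac\gamma{d\sqrt{2n}} .$$
Since $\mathrm{OPT}\le1$, accuracy $\epsilon=\gamma/(2d\sqrt n)$ decides the gap problem. For $K=1$, this proves (a) and the last claim of the theorem.

For $K>1$, add the same $K-1$ new coordinate directions to every view. Using them as common variates shows that OPT does not increase. Conversely, given a feasible $Y$, choose a unit vector $w$ such that $\bar Yw$ vanishes on the new coordinates. Then $\bar Yw$ is an average of vectors of norm at most one, taken from the original views. By convexity, $\|\bar Yw\|_2\le\frac12(1+s(k^\star))$. As $\|\bar Y\|_2\le1$, we have $J(Y)\ge1-\|\bar Yw\|_2^2$. Hence OPT is unchanged.

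**(b)** Let $K=n$, and work in $\mathbb R^n\otimes\mathbb R^2$. A symmetric orthogonal matrix $O$ with zero trace defines two $K$-dimensional views, the ranges of $I\pm O$. Let $\mathcal H_O$ be the set of matrices $(Y_++Y_-)/\sqrt2$, where $Y_\pm$ are feasible for these views. Every $H\in\mathcal H_O$ satisfies
$$H^TH=I,\qquad HH^T+OHH^TO=I. \tag{14}$$
If all views come in such pairs, the parallelogram law gives, with Frobenius distances,
$$2\Phi(U/\sqrt2)=n+\operatorname{avg}_O\operatorname{dist}^2(U,\mathcal H_O). \tag{15}$$
When $U^TU=I$, the Procrustes formula gives
$$\operatorname{dist}^2(U,\mathcal H_O)=\sum_k\big(2-\sqrt{1+\lambda_k}-\sqrt{1-\lambda_k}\big),\qquad\lambda_k=\lambda_k(U^TOU). \tag{16}$$

*Construction.* Let $S=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. We use two families of matrices $O$.

- The first consists of the matrices $\operatorname{diag}(\omega)\otimes S$. Here $\omega$ ranges over the rows of a Hadamard matrix of order $2^{\lceil\log_2n\rceil}$, restricted to $n$ columns. Thus $\operatorname{avg}_\omega\omega_u\omega_v=0$ for $u\ne v$.
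- For the second, partition $E$ greedily into $2d-1$ matchings. For a matching with adjacency matrix $A$, take $O=A\otimes I+(I-A^2)\otimes S$.

Repeat the matrices so that the two families have total weights $1-\theta$ and $\theta$, where $0<\theta\le\gamma/(578d)$ is a fixed rational. Let $f_1(U)$ and $f_2(U)$ be the root mean squares of $\operatorname{dist}(U,\mathcal H_O)$ over the two families. Both are 1-Lipschitz and invariant under right multiplication by orthogonal matrices. By (3) and (15),
$$2\,\mathrm{OPT}-n=\min_U\big[(1-\theta)f_1(U)^2+\theta f_2(U)^2\big]. \tag{17}$$

For a cut $\chi\in\{1,2\}^n$, let $U_\chi$ have columns $e_v\otimes e_{\chi_v}$. In the first family, $U_\chi^TOU_\chi=0$. In the second, $U_\chi^TOU_\chi$ is the adjacency matrix of the uncut edges of the matching. By (16),
$$f_1(U_\chi)=0,\qquad f_2(U_\chi)^2=\kappa\cdot\operatorname{uncut}(\chi),\qquad\kappa=\frac{2(2-\sqrt2)}{2d-1}.$$

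*Decoding.* We claim that every $U$ lies within $17f_1(U)$ of $U_\chi R$ for some cut $\chi$ and orthogonal $R$.

Let $\hat U$ be a nearest matrix to $U$ with orthonormal columns, and put $\Pi=\hat U\hat U^T$. For every $O$ we have $\|U-\hat U\|_F\le\operatorname{dist}(U,\mathcal H_O)$, so (14) gives
$$\|\Pi+O\Pi O-I\|_F\le4\operatorname{dist}(\hat U,\mathcal H_O)\le8\operatorname{dist}(U,\mathcal H_O).$$
Split $\Pi$ into $2\times2$ blocks $\Pi_{uv}$, with $\Pi_{vv}=\begin{pmatrix}a_v&b_v\\b_v&c_v\end{pmatrix}$. Squaring and averaging over the first family yields
$$2\sum_{u\ne v}\|\Pi_{uv}\|_F^2+\sum_v\big[8b_v^2+2(a_v+c_v-1)^2\big]\le64f_1(U)^2 .$$
Because $\Pi^2=\Pi$, the squares of its off-diagonal entries sum to $\sum_v[a_v(1-a_v)+c_v(1-c_v)]$. Therefore
$$\sum_v\big[a_v(1-a_v)+c_v(1-c_v)+(a_v+c_v-1)^2\big]\le32f_1(U)^2 .$$
Each bracket is at least $\frac14\min\{a_v,c_v\}$, as one sees by considering whether this minimum exceeds $3/4$. Let $\chi_v$ select the larger of $a_v$ and $c_v$. Since $\operatorname{Tr}\Pi=n$,
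$$\min_R\|\hat U-U_\chi R\|_F^2\le2n-2\|U_\chi^T\hat U\|_F^2=2\sum_v\min\{a_v,c_v\}\le256f_1(U)^2 .$$
Together with $\|U-\hat U\|_F\le f_1(U)$, this proves the claim.

*The gap.* Let $u^\star\le dn/2$ be the minimum number of uncut edges. The claim gives $\sqrt{\kappa u^\star}\le f_2(U)+17f_1(U)$ for every $U$. By Cauchy–Schwarz and (17),
$$(1-578\theta)\,\theta\kappa u^\star\le\frac{\kappa u^\star}{1/\theta+289/(1-\theta)}\le2\,\mathrm{OPT}-n\le\theta\kappa u^\star .$$
By the choice of $\theta$, the values of OPT in the two cases differ by at least $\theta\kappa\gamma n/4$. Since $\mathrm{OPT}\le n$, accuracy $\epsilon_0=\theta\kappa\gamma/8$ decides the gap problem. The instance has polynomial size and $K=n$, which proves (b). ∎
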